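# On the Mixing Time of the Gibbs Sampler for Integer Least-Square Problems without Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the Gibbs sampler can mix on a binary integer least-square (LS) problem that is too well conditioned to have a local minimum. Consider noiseless problems of dimension $N$ whose channel matrices have singular values in $[1,\kappa]$, where $1<\kappa<\sqrt2$. Let $\beta=2/\alpha^2$, where $\alpha$ is the temperature. Beyond the known high-temperature range, the worst-case mixing time is $\exp(Ne^{-2\beta})$, up to powers of $\beta$ in the exponent and a factor $N\ln N$. Fast mixing therefore returns at $\beta=\frac12\ln N$. It follows that the temperature-independent $O(N\ln N)$ bound for orthogonal channels extends to condition number $1+\lambda/\ln N$ when $\lambda<2$. When $\lambda>2$, the worst mixing time is $\exp(N^{1-2/\lambda+o(1)})$, and no polynomial-time sampler exists unless $\mathrm{NP}=\mathrm{RP}$.

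## I. Introduction

Maximum-likelihood detection in multiple-antenna systems is an integer LS problem, and the Gibbs sampler is a standard randomized method for it [1], [2]. Xu, Dimakis and Hassibi [1] related its mixing time to local minima. For a channel with orthogonal columns, they proved an $O(N\ln N)$ bound valid at every temperature. For a fixed problem with distinct objective values, they proved that the relaxation time stays bounded as $\alpha\to0$ exactly when there is no local minimum.

The second result fixes $N$ and concerns only the coldest temperatures. So it is natural to ask how far the first one extends. If a channel is close enough to orthogonal to have no local minima, does the sampler still mix quickly at every temperature? If not, at which temperatures is it slow, and how slow?

The closest results concern Ising models. The sampler mixes quickly when the spectrum of the interaction matrix has width below $1$ [3], [4], and sampling is NP-hard for general models of larger width [5]. This settles our question at high temperature. Bandeira, El Alaoui and Rödder [6] and Paliy and Sohn [7] recently proved fast mixing at larger widths under a strong external field. Both require all principal submatrices up to a certain size to have small norm or spectral width. At low temperature, a well-conditioned channel can violate this requirement even on $2\times2$ submatrices. Entropy is known to slow down sampling from unimodal posteriors in nonlinear regression [8].

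In this paper, we give upper and lower bounds that match up to powers of $\beta$ in the exponent. Both are governed by $Ne^{-2\beta}$. For the identity channel, this is roughly the number of positions at which two independent samples are both wrong. The upper bound needs no assumption on submatrices and holds under a quantitative form of the absence of local minima. The lower bound hides an arbitrary zero-field Ising model of spectral width slightly above $1$ inside a nearly orthogonal channel.

Sections II and III describe the model and the sampler. Section IV proves the upper bound, Section V the lower bound, and Section VI the hardness result. Section VII derives the thresholds in temperature and condition number, and Section VIII concludes.

## II. System Model

The problem is to minimize $\|y-Hx\|^2$ over $x\in\{\pm1\}^N$, with the signal-to-noise ratio (SNR) absorbed into $H$. After changing the signs of columns, we may take $-\mathbf 1$ to be a minimizer. Let $v=y+H\mathbf 1$ be its residual, and let $z=(x+\mathbf 1)/2\in\{0,1\}^N$ be the error pattern. Then

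$$\|y-Hx\|^2=\|v\|^2+4f(z),\qquad f(z)=z^TGz,\qquad G=H^TH-\mathrm{Diag}(H^Tv). \tag{1}$$

The problem is *noiseless* if $v=0$. Every positive definite $G$ comes from a noiseless problem, by taking $H=G^{1/2}$.

We write $|z|$ for the number of ones in $z$, $z^{\oplus i}$ for $z$ with position $i$ flipped, and $t_\pm=\max(\pm t,0)$. Matrix norms are operator norms. Put $d_i=G_{ii}$ and $F=2(G-\mathrm{Diag}(d))$. Changing $z_i$ from $0$ to $1$ increases $f$ by

$$\Delta_i(z)=d_i+(Fz)_i,$$

which does not depend on $z_i$.

**Definition II.1.** Let $K\ge1$ and $0<\eta\le1$. A problem is *$(K,\eta)$-regular* if $\|G\|\le K$ and, for every $z$,

$$f(z)\ge|z|,\qquad \sum_{i=1}^N\big(f(z)-f(z^{\oplus i})\big)_+\ge\eta f(z).$$

In a regular problem, every $z\ne0$ has a strictly better neighbor, so there is no local minimum in the sense of [1]. Conversely, a problem with distinct objective values and no local minimum is regular for some $K$ and $\eta$, after rescaling. We are interested in $K$ and $\eta$ that do not depend on $N$.

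**Lemma II.2.** If $I\preceq G\preceq\kappa^2I$ with $\kappa<\sqrt2$, then the problem is $(2,\,2-\kappa^2)$-regular.

*Proof.* Clearly $\|G\|\le2$ and $f(z)\ge|z|$. The sum in the definition is at least
$$\sum_iz_i\Delta_i(z)=2f(z)-\sum_id_iz_i\ge2f(z)-\kappa^2|z|\ge(2-\kappa^2)f(z).\qquad\blacksquare$$

## III. Gibbs Sampling and Mixing Time

At temperature $\alpha$, the stationary distribution is
$$\pi(z)\propto e^{-\|y-Hx\|^2/(2\alpha^2)}\propto e^{-\beta f(z)},\qquad \beta=2/\alpha^2.$$
Let $\psi(t)=\ln(1+e^t)$ and $\sigma(t)=\psi'(t)=1/(1+e^{-t})$. One step of the sampler chooses $i$ uniformly and sets $z_i=1$ with probability
$$g_i(z)=\sigma(-\beta\Delta_i(z)),$$
and $z_i=0$ otherwise. Let $P$ be its transition matrix. The mixing time $t_{\rm mix}$ is the least $t$ with $\max_z\|P^t(z,\cdot)-\pi\|_{TV}\le1/4$. We assume $N\ge2$ and define

$$T(N,\kappa,\beta)=\sup\{t_{\rm mix}: I\preceq G\preceq\kappa^2I\}.$$

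This is the worst case over noiseless problems with singular values in $[1,\kappa]$.

We use three standard facts [9]. First, if $\pi(S)\le\frac12$ and $Q(S,S^c)$ is the stationary flow out of $S$, then
$$t_{\rm mix}\ge\frac{\pi(S)}{4Q(S,S^c)}. \tag{2}$$

Second, if $\sum_w\min\{P^t(z,w),P^t(z',w)\}\ge\varepsilon$ for all $z,z'$, then
$$t_{\rm mix}\le t\lceil2/\varepsilon\rceil. \tag{3}$$

Third, $P$ is positive semidefinite, so Cheeger's inequality gives $t_{\rm mix}\le\lceil2\Phi_*^{-2}\ln(4/\pi_{\min})\rceil$, where $\Phi_*$ is the bottleneck ratio. Every edge of the cube carries flow at least $\pi_{\min}/(2N)$. If $0\le f\le KN$, then $\pi_{\min}\ge2^{-N}e^{-K\beta N}$, and so
$$t_{\rm mix}\le\exp\big(O((1+K\beta)N)\big). \tag{4}$$

High temperatures are covered by a known theorem.

**Theorem III.1** (Anari, Jain, Koehler, Pham and Vuong [4, Theorem 12]). Let $J\succeq0$ with $\|J\|<1$, and let $h\in\mathbb R^N$. The Gibbs sampler for the measure proportional to $\exp(\frac12x^TJx+h^Tx)$ on $\{\pm1\}^N$ mixes in $O(N\ln N/(1-\|J\|))$ steps.

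Our $\pi$ has this form with $J=\frac\beta2(\kappa^2I-G)$. Hence

$$T(N,\kappa,\beta)=O\!\left(\frac{N\ln N}{1-\gamma}\right)\quad\text{if}\quad\gamma:=\frac{\beta(\kappa^2-1)}2<1. \tag{5}$$

We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(a\|b)$ for the relative entropy between Bernoulli laws with means $a$ and $b$. Since $0\le\psi'\le1$ and $\psi''(t)\le\min(1,e^t)$, Taylor's theorem gives

$$\mathrm{kl}\big(\sigma(s)\,\|\,\sigma(s+t)\big)=\psi(s+t)-\psi(s)-t\sigma(s)\le\min\{|t|,\ t^2,\ t^2e^{s+t_+}\}. \tag{6}$$

## IV. Fast Mixing without Local Minima

**Theorem IV.1.** There is a constant $C=C(K,\eta)$ such that every $(K,\eta)$-regular problem satisfies, for every $\beta>0$,
$$t_{\rm mix}\le C\,N\ln N\cdot\exp\big(C(1+\beta)^7Ne^{-2\beta}\big).$$

We will steer the sampler from any starting point to one fixed product distribution, and bound the relative entropy that the steering costs. Forcing convergence by a change of measure is a familiar idea for stochastic PDEs; see [10]. The construction here keeps old errors and new errors in separate processes, so that the new errors are exactly independent.

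In this section, $C$ denotes constants depending only on $K$ and $\eta$. Put
$$L=4K,\qquad p=e^{-\beta},\qquad p_i=g_i(0),\qquad \omega=L^2\beta^2p.$$
Then $\|F\|\le L$, $1\le d_i\le K$, and $p_i\le e^{-\beta d_i}\le p$. Applying $f(z)\ge|z|$ to vectors with one or two ones gives
$$d_i+d_j-(F_{ij})_-\ge2\qquad(i\ne j). \tag{7}$$
The two lemmas below assume $\beta\ge\beta_0$ for a sufficiently large $\beta_0(K,\eta)\ge2$. In particular, $\omega\le1$.

Call a position $i$ *active* at $z$ if $\beta|(Fz)_i|>1$. The *censored chain* chooses $i$ uniformly, makes the Gibbs update if $i$ is active, and otherwise sets $z_i=0$. Thus it sets $z_i=1$ with probability
$$c_i(z)=g_i(z)\,\mathbb 1\{i\text{ is active at }z\}.$$

**Lemma IV.2.** The Gibbs sampler $(z_t)$ and the censored chain $(b_t)$ satisfy
$$\mathbb Ef(z_t)\le KNe^{-\eta t/(2N)}+\frac{6pN}\eta,\qquad \mathbb Ef(b_t)\le e^{-\eta t/(2N)}\,\mathbb Ef(b_0).$$

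*Proof.* Let $\Gamma_i=(f(z)-f(z^{\oplus i}))_+$ and $\phi(t)=te^{-\beta t}$. A Gibbs update at $i$ selects the worse of the two values with probability $\sigma(-\beta|\Delta_i|)$. So the expected change in $f$ is at most $-\Gamma_i+\phi(|\Delta_i|)$. Note that $\phi\le1/\beta$ and that $\phi$ decreases on $[\frac12,\infty)$.

If $i$ is inactive, then $\Delta_i\ge1-1/\beta\ge\frac12$, so $\phi(|\Delta_i|)\le ep$. In this case the censored chain selects the better value, and changes $f$ by exactly $-\Gamma_i$.

Suppose that $i$ is active. If $|(Fz)_i|>\frac12$, then $\phi(|\Delta_i|)\le4(Fz)_i^2/\beta$. Otherwise $\Delta_i\ge\frac12$, and
$$\phi(|\Delta_i|)\le e^{-\beta/2}\le\beta^2e^{-\beta/2}(Fz)_i^2.$$
Since $\|Fz\|^2\le L^2|z|\le L^2f(z)$, the sum of $\phi(|\Delta_i|)$ over active positions is at most $\frac\eta2f(z)$ when $\beta_0$ is large.

Regularity gives $\sum_i\Gamma_i\ge\eta f(z)$. After one Gibbs step, the expected value of $f$ is therefore at most $(1-\frac\eta{2N})f(z)+ep$. The same bound holds for the censored chain without the term $ep$. Iterating proves the lemma. $\blacksquare$

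The next lemma bounds the cost of ignoring the interaction between old errors $b$ and independent new errors $a$. We write $a\vee b$ for their coordinatewise maximum.

**Lemma IV.3.** Fix $b\in\{0,1\}^N$. Let $a\in\{0,1\}^N$ have independent coordinates with $\mathbb Ea_j\le p_j$. Put $\hat g_i(b)=p_i+(1-p_i)c_i(b)$. Then
$$\sum_{i=1}^N\mathbb E\,\mathrm{kl}\big(\hat g_i(b)\,\|\,g_i(a\vee b)\big)\le C\beta^6p\,(|b|+pN).$$

*Proof.* We may replace $a_j$ by $0$ wherever $b_j=1$, so that $a\vee b=a+b$. Set $u=\beta Fb$, $w=\beta Fa$ and $\bar w=\mathbb Ew$. Then
$$\|u\|^2\le L^2\beta^2|b|,\qquad\|\bar w\|^2\le L^2\beta^2p^2N,\qquad\mathrm{Var}(w_i)\le\omega.$$
Let $\ell_i=\mathrm{kl}(\hat g_i(b)\|g_i(a+b))$. It suffices to prove, for each $i$, that
$$\mathbb E\ell_i\le C\big(\beta^2p\,u_i^2+\bar w_i^2+\beta^6p^2\big). \tag{8}$$

*Case 1: $|u_i|>1$.* Here $\hat g_i(b)=p_i+(1-p_i)g_i(b)$. Convexity of $\mathrm{kl}$ and (6) give
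$$\ell_i\le p\ln\frac1{g_i(a+b)}+\mathrm{kl}\big(g_i(b)\|g_i(a+b)\big)\le p\,(1+K\beta+|u_i|+|w_i|)+w_i^2.$$
Hence $\mathbb E\ell_i\le p(2+K\beta+|u_i|)+2\bar w_i^2+2\omega$. This implies (8) because $|u_i|>1$.

*Case 2: $|u_i|\le1<|\bar w_i|$.* Here $\hat g_i(b)=p_i$, and (6) gives $\mathbb E\ell_i\le\mathbb E(u_i+w_i)^2\le5\bar w_i^2$.

*Case 3: $|u_i|\le1$ and $|\bar w_i|\le1$.* Again $\hat g_i(b)=p_i$. Let $B=\{j:\beta|F_{ij}|>1\}$, so that
$$|B|\le\sum_{j\in B}\beta|F_{ij}|\le L^2\beta^2.$$
Write $u_i+w_i=X+Y$, where $X=\beta\sum_{j\in B}F_{ij}a_j$. The variable $Y$ is independent of $(a_j)_{j\in B}$. We have $|X|\le L^2\beta^2$ and $|\mathbb EX|\le\omega$, so
$$|\mathbb EY|\le|u_i|+|\bar w_i|+\omega\le3.$$

The variable $Y_0=Y-\mathbb EY$ is a sum of independent centered terms, each bounded by $1$, with total variance at most $\omega$. Since $e^x\le1+x+2x^2$ for $|x|\le2$, we get $\mathbb Ee^{\pm2Y_0}\le e^{8\omega}$. Thus $\mathbb Ee^{|Y_0|}\le C$ and $\mathbb E(\cosh2Y_0-1)\le C\omega$. Using $x^2e^{|x|}\le C(\cosh2x-1)$, we obtain
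$$\mathbb E\big[Y^2e^{|Y|}\big]\le C(u_i^2+\bar w_i^2+\omega),\qquad\mathbb E\big[(1+Y^2)e^{|Y|}\big]\le C.$$

Now apply (6) with $s=-\beta d_i$ and $t=-(X+Y)$. We split $\mathbb E\ell_i$ according to the number of $j\in B$ with $a_j=1$.

- If there is none, then $X=0$. The contribution is at most $p\,\mathbb E[Y^2e^{|Y|}]\le Cp(u_i^2+\bar w_i^2+\omega)$.
- The event that $j$ is the only one has probability at most $e^{-\beta d_j}$. On it, $|X|\le L\beta$ and $t_+\le\beta(F_{ij})_-+|Y|$. By (7), its contribution is at most
$$C\beta^2e^{-\beta(d_i+d_j-(F_{ij})_-)}\le C\beta^2p^2.$$
The sum over $j\in B$ is at most $C\beta^4p^2$.
- There are two or more with probability at most $(|B|p)^2$. Since $\ell_i\le|X|+|Y|$, the contribution is at most $C\beta^6p^2$.

Together these prove (8). $\blacksquare$

*Proof of Theorem IV.1.* For $\beta<\beta_0$, the theorem follows from (4). Let $\beta\ge\beta_0$.

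Suppose first that $6pN/\eta\le1/16$. By Lemma IV.2, after $\lceil2\eta^{-1}N\ln(16KN)\rceil$ steps the sampler is at $0$ with probability at least $7/8$, from every starting point. Then $\pi(0)\ge7/8$ as well, and the theorem follows. We may therefore assume $\beta\le\ln(96N/\eta)\le C\ln N$.

Let $\nu$ be the product of the Bernoulli$(p_i)$ laws. Put $m=\lceil8\beta N/\eta\rceil$ and $t=2m+N$. We claim that every starting point $z_0$ satisfies
$$\mathrm{KL}\big(\nu\,\|\,P^t(z_0,\cdot)\big)\le D:=C\beta^7p^2N. \tag{9}$$

To prove this, define a process of $t$ single-position updates, started at $z_0$, in four stages.

1. Run the Gibbs sampler for $m$ steps.
2. Let $b$ be the current state and let $a=0$. For $m$ steps, choose $i$ uniformly and draw, independently, $b_i\sim\mathrm{Bernoulli}(c_i(b))$ and $a_i\sim\mathrm{Bernoulli}(p_i)$. The state of the process is $z=a\vee b$.
3. Let $V$ consist of the positions that were never chosen in stage 2 or have $b_i=1$ at its end. Visit the positions of $V$ in uniformly random order, drawing $z_i\sim\mathrm{Bernoulli}(p_i)$ at each.
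4. For $N-|V|$ steps, choose $i$ uniformly and draw $z_i\sim\mathrm{Bernoulli}(p_i)$.

Let $\mathcal G$ record stage 1, the positions chosen in stage 2, and the trajectory of $b$. The evolution of $b$ never uses $a$. So, given $\mathcal G$, at each time in stage 2 the coordinates of $a$ are independent, and $a_j$ has mean $0$ or $p_j$.

The set $V$ is determined by $\mathcal G$. Outside $V$, stage 2 ends with $z_j=a_j\sim\mathrm{Bernoulli}(p_j)$. Given $\mathcal G$, the state therefore has law exactly $\nu$ at the end of stage 3 and throughout stage 4.

Each step consists of a position and a new value. Define its *cost* as the relative entropy of its conditional law, given the entire past including $a$ and $b$, with respect to a Gibbs step from the current state. By convexity, hiding $a$ and $b$ cannot increase the expected cost. The chain rule and data processing then bound the left side of (9) by the expected total cost.

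Stage 1 costs nothing. In stage 2, the new value is $1$ with probability $\hat g_i(b)$, so a step costs $\frac1N\sum_i\mathrm{kl}(\hat g_i(b)\|g_i(a\vee b))$. Lemma IV.2 gives $\mathbb E|b|\le\mathbb Ef(b)\le CpN$ throughout this stage. By Lemma IV.3, applied conditionally on $\mathcal G$, the stage has expected cost at most
$$\frac mN\,C\beta^6p^2N\le C\beta^7p^2N.$$
The same lemma with $b=0$ bounds the expected cost of stage 4 by $C\beta^6p^2N$.

In stage 3, suppose that $r$ positions remain. By (6) and the Cauchy–Schwarz inequality, the step costs at most
$$\ln\frac Nr+\frac\beta r\sum_{i\text{ remaining}}|(Fz)_i|\le(1+L\beta)\sqrt{N/r}.$$
So the stage costs at most $2(1+L\beta)\sqrt{N|V|}$. By Lemma IV.2,
$$\mathbb E|V|\le Ne^{-m/N}+KNe^{-\eta m/(2N)}\le CNp^4.$$
Its expected cost is therefore at most $C\beta p^2N$. This proves (9).

Finally, let $\mu$ and $\mu'$ be two rows of $P^t$, and put $\Lambda=\ln(\nu/\mu)$ and $\Lambda'=\ln(\nu/\mu')$. Since $\mathbb E_\nu\Lambda_-\le\mathbb E_\nu e^{-\Lambda}=1$, (9) gives $\mathbb E_\nu\Lambda_+\le D+1$. The same holds for $\Lambda'$. By Jensen's inequality,
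$$\sum_w\min\{\mu(w),\mu'(w)\}=\mathbb E_\nu e^{-\max(\Lambda,\Lambda')}\ge e^{-2D-2}.$$
The theorem follows from (3), since $t\le C\beta N\le CN\ln N$. $\blacksquare$

## V. Slow Mixing without Local Minima

We now show that the exponent $Ne^{-2\beta}$ is attained. The channel has a small core of $k$ positions, weakly coupled to all the others. About $Ne^{-\beta}$ of the others are wrong in a typical sample, and their combined interference cancels the signal on the core. The operator norm allows this cancellation for $k$ up to roughly $Ne^{-2\beta}$. Simulating a field with auxiliary spins is a standard device in hardness reductions; see, for example, [11].

**Lemma V.1.** Let $0<\delta\le\frac12$ and suppose that $\gamma=\beta(\kappa^2-1)/2\ge1+2\delta$. Put $\tau=\beta+2+3\delta$ and $q=\sigma(-\tau)$. Let $N=k+n$, where
$$1\le k\le\delta^2nq^2/\tau^2.$$
For every $k\times k$ matrix $J$ with $0\preceq J\preceq(1+\delta)I$, there is a matrix $G$ with $I\preceq G\preceq\kappa^2I$ and the following property.

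At inverse temperature $\theta\beta$, where $|\theta-1|\le1/\tau$, the first $k$ symbols $s\in\{\pm1\}^k$ have marginal law proportional to $\exp(\frac12s^TJs+R(s))$, with
$$|R(s)|\le\frac{2\tau^2k^2}{nq}+C_1|\theta-1|\tau^2k. \tag{10}$$
Here $C_1\ge1$ is an absolute constant.

*Proof.* Put $A=\tau I-2J$ and $u=A\mathbf 1/(nq)\in\mathbb R^k$. Define
$$\beta G=\begin{pmatrix}A&-\frac12u\mathbf 1^T\\[2pt]-\frac12\mathbf 1u^T&\tau I_n\end{pmatrix}.$$
The diagonal blocks have spectrum in $[\beta+\delta,\tau]$. The off-diagonal part has norm
$$\tfrac12\|u\|\sqrt n\le\frac{\tau\sqrt k}{2q\sqrt n}\le\frac\delta2.$$
Since $\kappa^2\beta=\beta+2\gamma\ge\tau+\delta$, we get
$$(\beta+\delta/2)I\preceq\beta G\preceq(\kappa^2\beta-\delta/2)I. \tag{11}$$

Let $\xi=(s+\mathbf 1)/2$ and $h=u^T\xi$. Then $|h|\le\tau k/(nq)\le1$. Summing over the last $n$ positions gives $\xi$ a weight proportional to $e^{W_\theta(\xi)}$, where
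$$W_\theta(\xi)=-\theta\,\xi^TA\xi+n\big[\psi(\theta(h-\tau))-\psi(-\theta\tau)\big].$$

At $\theta=1$, the second term equals $nqh$ plus a remainder in $[0,\frac e2nqh^2]$, because $\psi''\le eq$ within distance $1$ of $-\tau$. The remainder is at most $2\tau^2k^2/(nq)$. Moreover,
$$-\xi^TA\xi+nqh=2\xi^TJ\xi-2\,\mathbf 1^TJ\xi=\tfrac12s^TJs-\tfrac12\mathbf 1^TJ\mathbf 1.$$
This proves (10) for $\theta=1$.

For other $\theta$, let $\chi(t)=t\sigma(\theta t)$. If $|t+\tau|\le1$ and $|\theta-1|\le1/\tau$, then $|\theta t+\tau|\le3$. Hence
$$|\chi'(t)|\le(1+\theta|t|)\sigma(\theta t)=O(\tau q).$$
Therefore
$$|\partial_\theta W_\theta(\xi)|\le\tau k+n|\chi(h-\tau)-\chi(-\tau)|\le C_1\tau^2k,$$
which gives the second term of (10). $\blacksquare$

We take the core to be the Curie–Weiss model, whose bottleneck is classical [12].

**Theorem V.2.** There is an absolute constant $c>0$ such that, whenever $\gamma\ge1+2\delta$ with $0<\delta\le\frac12$,
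$$T(N,\kappa,\beta)\ge c\exp\!\left(\frac{c\,\delta^4}{(1+\beta)^2}\,Ne^{-2\beta}\right).$$

*Proof.* Let $k$ be the largest even integer not exceeding $\delta^2Nq^2/(128\tau^2)$. Since $\tau\le\beta+4$ and $q\ge e^{-\tau}/2$, it suffices to show that $T\ge\frac18e^{\delta^2k/8}$. This is trivial if $k=0$.

Otherwise, apply Lemma V.1 with $J=(1+\delta)\mathbf 1\mathbf 1^T/k$, noting that $n\ge N/2$. By (10),
$$|R|\le\frac{\delta^2k}{16}\qquad\text{whenever}\qquad|\theta-1|\le\frac{\delta^2}{32C_1\tau^2}. \tag{12}$$

Let $Z=\sum_s\exp(\frac12s^TJs)$. A sign with mean $\sqrt\delta$ has entropy at least $\ln2-\delta/2-\delta^2/4$. The Gibbs variational inequality, applied to $k$ independent such signs, gives
$$\ln Z\ge k\left(\frac{(1+\delta)\delta}2+\ln2-\frac\delta2-\frac{\delta^2}4\right)=k\ln2+\frac{\delta^2k}4.$$

Let $S_+$, $S_0$ and $S_-$ be the sets of states where $\mathbf 1^Ts$ is positive, zero and negative. Balanced vectors $s$ contribute at most $2^{k-1}\le Z/2$ to $Z$. By symmetry, each of the other two classes contributes at least $Z/4$. With (12), this gives
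$$\frac{\pi(S_0)}{\pi(S_\pm)}\le e^{\delta^2k/8}\,\frac{2^{k+1}}Z\le2e^{-\delta^2k/8}.$$

One of $S_+$ and $S_-$ has probability at most $\frac12$. Every step that leaves it enters $S_0$, so its outgoing flow is at most $\pi(S_0)$. Now apply (2). $\blacksquare$

The channel in this proof depends on the temperature. The next result removes that dependence.

**Theorem V.3.** Fix $1<\kappa<\sqrt2$. There is a single sequence of noiseless problems, with singular values in $[1,\kappa]$, such that for every fixed $0<\rho<\frac12$ the mixing time at $\beta=\rho\ln N$ is $\exp(N^{1-2\rho+o(1)})$.

*Proof.* Let $\beta_j=4/(\kappa^2-1)+j/\ln^3N$, for those $j\ge1$ with $\beta_j\le\ln N$. There are at most $\ln^4N$ such values. For each one, take the matrix from Theorem V.2 with $\delta=\frac12$ and dimension $\lfloor N/\ln^4N\rfloor$. Let $G$ be their direct sum, padded with an identity block.

For large $N$, some $j$ has $|\beta/\beta_j-1|\le\ln^{-3}N$, so (12) holds for that block. The distribution $\pi$ is a product over the blocks. The sets $S_\pm$ and $S_0$ of that block therefore give the lower bound as before. The upper bound follows from Lemma II.2 and Theorem IV.1. $\blacksquare$

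The restriction $\kappa<\sqrt2$ cannot be relaxed to any larger constant, because the energy barriers studied in [1] then appear.

**Theorem V.4.** Fix $\kappa>\sqrt2$. For all sufficiently large $N$ and $\beta$, local minima can occur, and $\ln T(N,\kappa,\beta)=\Theta(\beta N)$.

*Proof.* The upper bound is (4). For the lower bound, take $G=\kappa^2I-(\kappa^2-1)\mathbf 1\mathbf 1^T/N$. Then $f(z)=N\varphi(|z|/N)$, where $\varphi(t)=\kappa^2t-(\kappa^2-1)t^2$. This function peaks at $t_*=\kappa^2/(2\kappa^2-2)\in(\frac12,1)$, so $z=\mathbf 1$ is a local minimum for large $N$.

Let $S=\{z:|z|>t_*N\}$. Then $\pi(S)\le2^Ne^{-\beta N/2}\le\frac12$. The flow out of $S$ is at most the probability that $|z|=\lfloor t_*N\rfloor$. For large $N$, this is at most $2^Ne^{-\beta N(\varphi(t_*)-\varphi(1))/2}\pi(\mathbf 1)$. Since $\mathbf 1\in S$, (2) completes the proof. $\blacksquare$

## VI. Hardness of Sampling without Local Minima

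The slowdown is not specific to the Gibbs sampler. We use the following result.

**Theorem VI.1** (Galanis, Kalavasis and Kandiros [5, Corollary 1.2]). Fix $\gamma_0>1$. Suppose that an algorithm takes $\varepsilon>0$ and a symmetric matrix $J$ with $\lambda_{\max}(J)-\lambda_{\min}(J)<\gamma_0$, and samples within total variation distance $\varepsilon$ of the measure proportional to $\exp(\frac12s^TJs)$. If it runs in time polynomial in the input size and $1/\varepsilon$, then $\mathrm{NP}=\mathrm{RP}$.

**Theorem VI.2.** Fix $\lambda>2$ and a rational $\rho$ with $1/\lambda<\rho<\frac12$. Consider noiseless problems with singular values in $[1,\,1+\lambda/\ln N]$, at $\beta=\rho\ln N$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples within total variation distance $1/N$ of $\pi$ for all such problems.

*Proof.* Here $\gamma\ge\rho\lambda>1$. Fix a rational $\delta\in(0,\frac12]$ with $1+2\delta\le\rho\lambda$. Let $\varepsilon\in(0,1)$ and a $k\times k$ matrix $J$ of spectral width below $1+\delta/2$ be given. Adding a multiple of the identity does not change the measure, so we may arrange that $0\preceq J\preceq(1+\delta)I$.

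When $k\le N/2$, we have $nq^2/\tau^2=N^{1-2\rho-o(1)}$. We can therefore choose $N$ polynomial in $k/\varepsilon$ so that Lemma V.1 applies, $|R|\le\varepsilon/10$ at $\theta=1$, and $1/N\le\varepsilon/10$.

By the slack in (11), we can round $H=G^{1/2}$ to $O(\ln N)$ bits per entry while keeping its singular values in range and changing $\beta f$ by at most $\varepsilon/10$. Set $y=-H\mathbf 1$ and run the supposed algorithm. Its first $k$ output symbols are within distance $\varepsilon$ of the target measure, so Theorem VI.1 applies. $\blacksquare$

## VII. Choice of Temperature

We first fix the condition number.

**Theorem VII.1.** Fix $1<\kappa<\sqrt2$. As $N\to\infty$,
$$T(N,\kappa,\beta)=\begin{cases}O(N\ln N),&\beta<2/(\kappa^2-1)\text{ fixed},\\ e^{\Theta(N)},&\beta>2/(\kappa^2-1)\text{ fixed},\\ \exp(N^{1-2\rho+o(1)}),&\beta=\rho\ln N,\ \ 0<\rho<\frac12,\\ O(N\ln N),&\beta\ge\rho\ln N,\ \ \rho>\frac12.\end{cases}$$

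*Proof.* The first line is the known bound (5). The other upper bounds follow from Lemma II.2 and Theorem IV.1, since $(1+\beta)^7e^{-2\beta}$ decreases for $\beta\ge5/2$. The lower bounds follow from Theorem V.2. $\blacksquare$

Scaling $H$, $y$ and $\alpha$ together does not change the sampler. If the singular values lie in $[\sqrt{\mathrm{SNR}},\,\kappa\sqrt{\mathrm{SNR}}]$, the theorem therefore applies with $\beta=2\,\mathrm{SNR}/\alpha^2$. To first order, the temperatures at which the sampler can be slow are
$$\frac{4\,\mathrm{SNR}}{\ln N}<\alpha^2<(\kappa^2-1)\,\mathrm{SNR}.$$
Raising the temperature into this window can turn an $O(N\ln N)$ mixing time into an exponential one.

We can now say how far the orthogonal bound of [1] extends.

**Theorem VII.2.** Fix $\lambda>0$ and let $\kappa=1+\lambda/\ln N$. Then
$$\sup_{\beta>0}T(N,\kappa,\beta)=\begin{cases}O(N\ln N),&\lambda<2,\\ \exp(N^{1-2/\lambda+o(1)}),&\lambda>2.\end{cases}$$

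*Proof.* At $\beta=\rho\ln N$, we have $\gamma=\rho\lambda+o(1)$. Fix $0<\rho<1/\lambda$. For $\beta\le\rho\ln N$, (5) gives $O(N\ln N)$. For $\beta\ge\rho\ln N$ and large $N$, Theorem IV.1 applies with $(K,\eta)=(2,\frac12)$ and gives
$$O(N\ln N)\exp(N^{1-2\rho+o(1)}).$$
If $\lambda<2$, choose $\rho>\frac12$. If $\lambda>2$, let $\rho$ increase to $1/\lambda$. The matching lower bound follows from Theorem V.2 at $\beta=\rho\ln N$, with $\rho$ decreasing to $1/\lambda$. $\blacksquare$

The upper bounds in Theorem VII.1 tolerate noise. Add standard Gaussian noise, rescale the singular values to $[1,\kappa]$, and expand (1) around the transmitted vector. With probability at least $1-2/N$, the noise changes $G$ by a diagonal matrix of norm at most $2\kappa\sqrt{\ln N/\mathrm{SNR}}$. If $\mathrm{SNR}/\ln N\to\infty$, the spectrum of $G$ then lies in $[1-o(1),\,\kappa^2+o(1)]$. The transmitted vector is the minimizer, and the four upper bounds follow after a further rescaling by $1+o(1)$.

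## VIII. Conclusion

For well-conditioned integer LS problems, the absence of local minima guarantees fast mixing once $\beta$ exceeds $(\frac12+o(1))\ln N$. Between that point and the high-temperature range, thermal errors can create a bottleneck, and the logarithm of the worst-case mixing time is governed by $Ne^{-2\beta}$. Fast mixing at all temperatures holds up to condition number $1+(2-o(1))/\ln N$, and the same constant marks the onset of computational hardness.

These are worst-case results for fixed $K$ and $\eta$, and they do not cover square Gaussian channels. The exact power of $\beta$ in the exponent remains open, as do the critical cases $\rho=\frac12$, $\lambda=2$ and $\kappa=\sqrt2$.
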